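# Which Divergences Make Performative Distributionally Robust Optimization Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining against the worst distribution in an $f$-divergence ball has been proposed as a way to protect minority groups when data react to the deployed model. The existing convergence theorem for this procedure rests on unverified assumptions about worst-case distributions. We replace them with conditions on the loss and the distribution map, and we determine exactly which smooth, strictly convex divergences guarantee linear convergence under weak performative effects. For every other such divergence, retraining can reproduce arbitrary Lipschitz dynamics at a small scale, however weak those effects are.

## 1 Introduction

Models used in lending, hiring and admissions change the populations they act on, and are then retrained on the changed data. Minimizing average loss in each round can leave a minority group badly served indefinitely. Distributionally robust optimization (DRO) counters this without demographic labels by giving more weight to individuals with high loss (Hashimoto et al., 2018).

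Peet-Pare, Hegde and Fyshe (2022) brought DRO into the performative prediction framework of Perdomo et al. (2020). Their main theorem states that repeated DRO (RDRO) converges linearly to a stable model. That theorem has four limitations.

1. It assumes that worst-case distributions move in a Lipschitz manner. Its authors leave open when this is true.
2. It assumes that the robust objective is smooth, which does not follow from smoothness of the loss.
3. It does not say which divergences are safe to use.
4. Its proof treats the retrained model as optimal for the worst-case distribution of the previous model. This step is invalid, and the stated contraction bound can fail (Section 4).

We address all four. We prove linear convergence from conditions on the loss, ordinary Wasserstein sensitivity, and a spread condition on the training losses that cannot be dropped. The theorem needs one property of the divergence, and we prove that this property is necessary. Under the usual Wasserstein-1 sensitivity, the KL and $\chi^2$ divergences have it, and no Cressie–Read divergence of order above two does. For those higher orders we also find how far RDRO can remain from a stable model. Earlier work is discussed in Section A.1 of the appendix.

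## 2 Background

### 2.1 Distributionally Robust Optimization

Unless stated otherwise, $f$ is strictly convex and twice continuously differentiable on $(0,\infty)$, normalized so that $f(1)=f'(1)=0$. Put $f(0)=f(0+)$ and $u_\infty=\lim_{t\to\infty}f'(t)$. Either may be infinite. We take a radius $0<\rho<f(0)+u_\infty$, since any larger ball contains every absolutely continuous distribution.

A random variable $w\ge0$ is a *feasible weight* if $\mathbb Ew=1$ and $\mathbb Ef(w)\le\rho$. The robust risk of a bounded random variable $X$ is
$$\mathcal R(X)=\sup\{\mathbb E[wX]: w\text{ feasible}\},$$
and a maximizer is a *worst-case weight*. By the conditional Jensen inequality, $\mathcal R(X)$ depends only on the law of $X$. For $Z\sim P$, the quantity $\mathcal R(\ell(Z;\theta))$ is the supremum of $\mathbb E_Q\,\ell(Z;\theta)$ over $Q\ll P$ with $D_f(Q\|P)\le\rho$.

The *weight function* of $f$ is the derivative of its convex conjugate,
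$$\varphi(u)=\arg\max_{t\ge0}\{ut-f(t)\},\qquad u<u_\infty .$$
It vanishes for $u\le f'(0+)$ and is the inverse of $f'$ elsewhere. It is continuous and nondecreasing, with $\varphi(0)=1$.

For KL, $\varphi(u)=e^u$. For the Cressie–Read generator $f_k(t)=(t^k-kt+k-1)/(k(k-1))$ with $k>1$,
$$\varphi(u)=(1+(k-1)u)_+^{1/(k-1)}.$$
The case $k=2$ is the $\chi^2$ divergence.

### 2.2 Performative Prediction

Let $\Theta\subset\mathbb R^d$ be compact and convex. Deploying $\theta$ induces a distribution $\mathcal D(\theta)$ on a closed subset $\mathcal Z$ of a Euclidean space. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Throughout, $1\le p\le\infty$ and $1/p+1/q=1$.

**Definition 2.1** (RDRO and stability). RDRO is the iteration $\theta_{t+1}=G(\theta_t)$, where
$$G(\theta)=\arg\min_{\xi\in\Theta}\mathcal R(\ell(Z;\xi)),\qquad Z\sim\mathcal D(\theta).$$
A fixed point $\theta_{PS}$ of $G$ is robustly performatively stable, or *stable* for short.

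**Definition 2.2** (sensitivity). The map $\mathcal D$ is $(\epsilon,p)$-sensitive if $W_p(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, where $W_p$ is the Wasserstein-$p$ distance.

The case $p=1$ is the standard and weakest assumption. For average loss, Perdomo et al. (2020) show that it gives the contraction factor $\epsilon\beta/\gamma$ when the loss is $\gamma$-strongly convex and $\beta$-jointly smooth.

## 3 Convergence of Repeated Distributionally Robust Optimization

We need one definition each for the loss, the divergence and the training losses. None refers to a worst-case distribution.

**Definition 3.1** (regular loss). A loss is regular if $\ell(z;\cdot)$ is differentiable and $\gamma$-strongly convex, and for all $z,z',\theta$,
$$\|\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z';\theta)\|\le\beta\|z-z'\|,\qquad |\ell(z;\theta)-\ell(z';\theta)|\le L\|z-z'\|,$$
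$$0\le\ell(z;\theta)\le B,\qquad \|\nabla_\theta\ell(z;\theta)\|\le K.$$

**Definition 3.2** ($p$-admissibility). The generator $f$ is $\infty$-admissible if $u_\infty=\infty$. For $p<\infty$, it is $p$-admissible if in addition $\varphi$ is locally absolutely continuous with $\varphi'\in L^q_{\rm loc}(\mathbb R)$.

Thus $f$ is 1-admissible exactly when $\varphi$ is finite and locally Lipschitz on $\mathbb R$.

**Definition 3.3** (nondegeneracy). Fix $\sigma>0$ and $\pi\in(0,1)$ with
$$\pi f(1/\pi)+(1-\pi)f(0)>\rho. \tag{1}$$
A random variable $X$ is $(\sigma,\pi)$-*spread* if $\Pr(X\in I)\le\pi$ for every interval $I$ of length at most $\sigma$. A model $\theta$ is *nondegenerate* if the training loss $X_\theta=\ell(Z;G(\theta))$, with $Z\sim\mathcal D(\theta)$, satisfies one of the following.

- **(N1)** It has a density bounded by $M$.
- **(N2)** It is $(\sigma,\pi)$-spread, and $f$ is 1-admissible.

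Inequality (1) says that a feasible weight cannot be carried entirely by a group of proportion $\pi$. It reads $\pi<1/(1+2\rho)$ for $\chi^2$ and $\pi<e^{-\rho}$ for KL. Condition (N2) allows finite data sets. Condition (N1) implies spread with $\sigma=\pi/M$, because (1) holds for all small $\pi$.

Our first theorem gives global linear convergence from nondegeneracy at a single point. All proofs are in the appendix.

**Theorem 3.4.** *Let $f$ be $p$-admissible, $\ell$ regular and $\mathcal D$ $(\epsilon,p)$-sensitive. Then a stable point exists. There are constants $C_0,C_1$, depending only on $f,\rho,p,B$ and on $M$ or $(\sigma,\pi)$, such that the following hold with $\omega=C_0+C_1KL/\beta$.*

1. *For every nondegenerate $\theta$ and every $\theta'\in\Theta$,*
$$\|G(\theta)-G(\theta')\|\le\omega\epsilon\frac\beta\gamma\|\theta-\theta'\|.$$
2. *If a stable point $\theta_{PS}$ is nondegenerate and $\omega\epsilon<\gamma/\beta$, it is the only stable point. From any $\theta_0$, RDRO has $\|\theta_t-\theta_{PS}\|\le\delta$ once*
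$$t\ge\Big(1-\omega\epsilon\frac\beta\gamma\Big)^{-1}\log\frac{\|\theta_0-\theta_{PS}\|}{\delta}.$$
3. *In case (N2), $\omega=1+O(\sqrt\rho)$ as $\rho\to0$ with the other constants fixed.*

The constants do not depend on dimension. Statement 3 recovers the threshold $\epsilon<\gamma/\beta$ of Perdomo et al. as the ball shrinks.

We next show that admissibility is necessary.

**Definition 3.5** (universality). RDRO is $p$-*universal* under a condition on training losses if, in each dimension $d$, some regular loss on the unit ball $\Theta$ with $\gamma=\beta=1$ has the following property. For all $\epsilon,\Lambda>0$ there is $r\in(0,1]$ such that every $\Lambda$-Lipschitz map $T:\Theta\to r\Theta$ equals $G$ for an $(\epsilon,p)$-sensitive distribution map under which every $X_\theta$ meets the condition.

**Theorem 3.6.** *If $f$ is not $p$-admissible, then RDRO is $p$-universal under (N1) for some $M$ depending only on $f,\rho,p$. In particular, the following hold for every $\epsilon>0$ within this class of instances.*

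1. *Some instance has a unique stable point, and RDRO enters a cycle of period two from every other starting point.*
2. *Let $d\ge3$. A deterministic algorithm that finds $\theta$ with $\|G(\theta)-\theta\|\le\delta$ needs $\Omega(\delta^{-(d-2)})$ deployments in the worst case as $\delta\to0$, even if each deployment reveals $\mathcal D(\theta)$ exactly. The implied constant depends on $f,\rho,p,d,\epsilon$.*

Together, the two theorems say that small sensitivity guarantees convergence **if and only if** $f$ is $p$-admissible. For Cressie–Read divergences of order above one, we can also measure the failure.

**Theorem 3.7.** *Let $f=f_k$ with $k>2$ and $1\le p\le k-1$. Define*
$$\mathcal E_c(\epsilon)=\begin{cases}c\,\epsilon^{pk/(k-1-p)},&p<k-1,\\ \exp(-\epsilon^{-q}/c),&p=k-1.\end{cases}$$
*For all sufficiently small $\epsilon$, the following hold.*

1. *If $\ell$ is regular, $\mathcal D$ is $(\epsilon,p)$-sensitive and a stable point $\theta_{PS}$ satisfies (N1), then $\limsup_t\|\theta_t-\theta_{PS}\|\le\mathcal E_C(\epsilon)$. The constant $C$ and the range of $\epsilon$ depend only on $k,p,\rho,M$ and the constants of the loss.*
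2. *For a fixed regular loss and fixed $M,c>0$, some such instance has a unique stable point and $\lim_t\|\theta_t-\theta_{PS}\|\ge\mathcal E_c(\epsilon)$ for every $\theta_0\ne\theta_{PS}$.*

The next result shows that the threshold in (1) is sharp, and that (N2) needs its restriction on $f$.

**Proposition 3.8.** *In each of the following cases there is $\sigma>0$ such that RDRO is $\infty$-universal under the condition that $\Pr(X_\theta\in I)\le\pi$ for all intervals $I$ of length at most $\sigma$.*

1. *$\pi\in(0,1]$ and the left side of (1), read as $0$ when $\pi=1$, is less than $\rho$.*
2. *$\pi\in(0,1)$, $u_\infty=\infty$ and $\varphi$ is not locally Lipschitz.*

Two common nonsmooth uncertainty sets can be handled by the same methods. Conditional value at risk (CVaR) at level $\zeta\in(0,1)$ uses weights with $0\le w\le1/\zeta$ and $\mathbb Ew=1$. Total variation uses $f(t)=|t-1|/2$ and $\rho<1$.

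**Proposition 3.9.** *For CVaR under (N1), Theorem 3.4 holds for $p=\infty$. For $p<\infty$, the conclusions of Theorems 3.6 and 3.7 hold with $\mathcal E_c(\epsilon)=c\epsilon^p$. For total variation, the conclusions of Theorem 3.6 hold for every $p$.*

Table 1 collects the consequences. Its second row follows because $y^{1/(k-1)-1}$ is in $L^q$ near zero exactly when $p>k-1$.

| Uncertainty set | Small $W_p$-sensitivity guarantees convergence under (N1) |
|---|---|
| KL, $\chi^2$, Cressie–Read with $1<k\le2$ | for every $p$ |
| Cressie–Read with $k>2$ | exactly for $p>k-1$ |
| CVaR | exactly for $p=\infty$ |
| Total variation, Hellinger, reverse KL | for no $p$ |

*Table 1. Convergence of RDRO by uncertainty set.*

## 4 Examples

**Strategic classification.** The credit experiment of Peet-Pare et al. uses a finite data set, regularized logistic loss, a $\chi^2$ ball, and the shift $x_S\mapsto x_S-\epsilon\theta_S$ of the strategic features. On a compact convex $\Theta\ni0$, this loss is regular and the map is $(\epsilon,\infty)$-sensitive.

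Suppose that, for the DRO fit to the unshifted data, each loss value is shared by less than a fraction $1/(1+2\rho)$ of the points. Then the model $0$ satisfies (N2). By statement 1 of Theorem 3.4, every $X_\theta$ can be coupled with $X_0$ at $L^1$ distance at most $(L+K\omega\beta/\gamma)\epsilon\operatorname{diam}\Theta$. By inequality (5) below, all models then satisfy (N2) with fixed constants once $\epsilon$ is small. RDRO therefore converges linearly for all small $\epsilon$, and the hypothesis can be checked from one fit.

The next two examples use the $\chi^2$ divergence, $\Theta=[-1,1]$ and, up to an additive constant, $\ell((u,v);\xi)=u+v\xi+\xi^2/2$.

**The order $\sqrt\rho$ is attained.** Let $\rho<1/2$ and $\epsilon\le1/2$, and let $\mathcal D(\theta)$ be uniform on $(1,2\epsilon\theta)$ and $(-1,0)$. This map is $(\epsilon,1)$-sensitive. The loss at the first point exceeds the loss at the second by at least $1$, so (N2) holds and the worst-case weights are $1\pm\sqrt{2\rho}$. Hence $G(\theta)=-(1+\sqrt{2\rho})\epsilon\theta$, which matches statement 3 of Theorem 3.4.

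**The earlier hypotheses do not give the earlier bound.** Let $\rho=1/8$ and $\epsilon\le1$. For independent uniform signs $s_1,s_2$, let $\mathcal D(\theta)$ be the law of $(\epsilon^2s_1/2-\epsilon\theta s_2,\ \epsilon s_2)$. The loss is always within $\sqrt2$ standard deviations of its mean. Cauchy–Schwarz is therefore attained by a nonnegative weight, and the robust objective is the mean plus half the standard deviation:
$$\tfrac12\xi^2+\tfrac12\sqrt{\epsilon^4/4+\epsilon^2(\xi-\theta)^2}.$$
This is 1-strongly convex and 2-smooth, both in $\xi$ and along $\xi=\theta$. Also $\nabla_\xi\ell$ is 1-Lipschitz in $z$, which is the form of smoothness in $z$ used in the earlier proof.

At $\xi=\theta$ the worst-case weight is $1+s_1/2$. The worst-case distributions $\mathcal D^*$ therefore satisfy
$$W_1(\mathcal D^*(\theta),\mathcal D^*(\theta'))\le\epsilon|\theta-\theta'|\le\sqrt5\,W_1(\mathcal D(\theta),\mathcal D(\theta')).$$
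The second inequality uses the test function $uv/\epsilon$, which is $\sqrt5$-Lipschitz on the supports. The theorem of Peet-Pare et al. would make $G$ Lipschitz with constant $2\sqrt5\,\epsilon$. However, differentiating the first-order condition gives $G'(0)=1/2$ for every $\epsilon$. Theorem 3.4 is consistent with this, because the spread of the losses vanishes with $\epsilon$.

## 5 Conclusion

The choice of divergence decides whether robust retraining is guaranteed to settle. KL and $\chi^2$ balls converge under standard sensitivity when training losses are spread out. Higher Cressie–Read orders and CVaR need stronger control of the distribution map, and divergences of linear growth can fail even under $W_\infty$-sensitivity.

Our results concern bounded losses and exact retraining. We have not determined the best value of $\omega$ at a fixed radius.

## A Appendix

### A.1 Related Work

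The closest work is Peet-Pare et al. (2022). They define RDRO, ask when their assumptions hold and whether smoothness is needed, and suggest the dual formulation as a route. Our passage from stability of gradients to contraction follows Perdomo et al. (2020).

Later convergence results for robust retraining mainly concern Wasserstein uncertainty. Jia et al. (2024) prove linear convergence when the robust objective is the nominal risk plus a regularizer. Wang et al. (2026) treat a Wasserstein penalty with a strongly concave inner problem. In both settings the objective is an ordinary expectation of a modified loss, whereas the risk over a divergence ball is nonlinear in the distribution. Xue and Sun (2024) use KL balls to guard against a misspecified distribution map and study the robust performative optimum.

For average loss, Farina and Perdomo (2026) obtain stable mixtures of models without any sensitivity assumption. Anagnostides et al. (2026) encode fixed-point problems in performative prediction and apply the lower bound of Hirsch et al. (1989). We use the same final reduction. Their hard instances need $\epsilon\beta/\gamma>1$, while ours exist for every $\epsilon>0$.

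The form $\varphi(aX+b)$ of worst-case weights comes from standard duality (Ben-Tal et al., 2013; Shapiro, 2017; Duchi and Namkoong, 2021). Li (2026) finds a related split between Cressie–Read orders above and below one in the sample complexity of estimating the robust risk. We also borrow two analytic ideas: bounding increments of Sobolev functions by maximal functions (Hajłasz, 1996), and bounding Wasserstein distance by the speed of a flow (Benamou and Brenier, 2000).

### A.2 Stability of Worst-Case Weights

Write $F=f\circ\varphi$, so that $F(u)=\int_0^uv\,d\varphi(v)$. We use one optimality criterion throughout. Let $X$ be bounded, $a>0$, and $U=aX+b<u_\infty$ almost surely. If
$$\mathbb E\varphi(U)=1\quad\text{and}\quad\mathbb EF(U)=\rho, \tag{2}$$
then $\varphi(U)$ is the unique worst-case weight for $X$. To see this, take expectations in $wU-f(w)\le\varphi(U)U-F(U)$, which is strict wherever $w\ne\varphi(U)$.

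In this subsection and the next, $u_\infty=\infty$. The feasible weights then form a convex, closed and uniformly integrable subset of $L^1$. This set is weakly compact, so worst-case weights exist.

**Lemma A.1.** *There are $\tau,A>0$, depending only on $f,\rho,\sigma,\pi$ and valid also for all smaller radii, with the following properties.*

1. *If $w$ is feasible and $\Pr(E)\le\pi$, then $\mathbb E[w1_E]\le1-3\tau$.*
2. *If $X\in[0,B]$ is $(\sigma,\pi)$-spread, then (2) holds for some $0<a\le A$ and some $b$ with $|ax+b|\le aB$ on $[0,B]$.*

*Proof.* The function $D(t,s)=sf(t/s)+(1-s)f((1-t)/(1-s))$ is jointly convex, nonnegative and zero on the diagonal. For $t\ge s$ it is therefore nondecreasing in $t$ and nonincreasing in $s$. By (1), we can choose $\tau>0$ with $1-3\tau>\pi$ and $D(1-3\tau,\pi)>\rho$. For $0<\Pr(E)\le\pi$, Jensen's inequality gives $\mathbb Ef(w)\ge D(\mathbb E[w1_E],\Pr(E))$. This proves statement 1.

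For each $a\ge0$ there is a unique $b(a)$ with $\mathbb E\varphi(aX+b(a))=1$, since $\varphi$ is continuous and strictly increasing where positive. It lies in $[-aB,0]$, which gives the bound on $|ax+b|$. Uniqueness and this bound make $b(a)$ continuous.

Choose $S_0>0$ such that $\varphi(-S_0)\le\tau$ and $f(t)\ge\rho t/\tau$ for $t\ge\varphi(S_0)$. Put $A=2S_0/\sigma$ and $U=AX+b(A)$, so that $\Pr(|U|\le S_0)\le\pi$. If $\varphi(U)$ were feasible, its masses on $\{U<-S_0\}$, $\{U>S_0\}$ and $\{|U|\le S_0\}$ would be at most $\tau$, $\tau$ and $1-3\tau$. These sum to less than one, so $\mathbb EF(U)>\rho$. As $\mathbb EF(aX+b(a))$ vanishes at $a=0$, the intermediate value theorem gives statement 2. ∎

Put $S=AB$. There is $c_*>0$ such that
$$|\varphi(u)-\varphi(v)|\ge c_*\varphi(u)|u-v|\qquad\text{if }|u|,|v|\le S\text{ and }\varphi(u)\ge\tau. \tag{3}$$
Indeed, if $\varphi(v)\ge\tau/2$, then $|u-v|\le|\varphi(u)-\varphi(v)|\max_{[\tau/2,\varphi(S)]}f''$. Otherwise $|\varphi(u)-\varphi(v)|\ge\tau/2\ge\tau|u-v|/(4S)$. In both cases $\varphi(u)\le\varphi(S)$.

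The next lemma controls the multipliers $a,b$ without differentiating $\varphi$.

**Lemma A.2.** *Let $X_1,X_2\in[0,B]$ be $(\sigma,\pi)$-spread, with multipliers $(a_i,b_i)$ from Lemma A.1. Define*
$$\psi_i(x)=\varphi(a_ix+b_i),\qquad e(x)=(a_2-a_1)x+b_2-b_1,$$
$$\bar e=\max_{[0,B]}|e|,\qquad \Delta=\max_i\mathbb E|\psi_i(X_1)-\psi_i(X_2)|.$$
*Then $\bar e\le 8B^2\Delta/(c_*\tau\sigma^2)$.*

*Proof.* By symmetry assume $a_2\ge a_1$, and assume $\bar e>0$. Put $U_i=a_iX_i+b_i$, $\tilde U=a_1X_2+b_1$ and $g(u)=e((u-b_1)/a_1)$.

Since $g$ is affine, $\int_0^ug\,d\varphi$ is a linear combination of $\varphi(u)-1$ and $F(u)$. By (2), it has the same expectation at $U_1$ and at $U_2$. With oriented integrals, this gives
$$\mathbb E\int_{\tilde U}^{U_2}g\,d\varphi=\mathbb E\int_{\tilde U}^{U_1}g\,d\varphi.$$

Between $\tilde U$ and $U_1$ we have $|g|\le\bar e$, so the right side is at most $\bar e\Delta$. For the left side, $g$ is nondecreasing and $g(\tilde U)=e(X_2)=U_2-\tilde U$. Between $\tilde U$ and $U_2$, it therefore has the sign of $U_2-\tilde U$ and magnitude at least $|e(X_2)|$. Thus
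$$\mathbb E\big[|e(X_2)|\,|\varphi(U_2)-\varphi(\tilde U)|\big]\le\bar e\Delta. \tag{4}$$

Spread implies $\sigma<B$. If the set $\{x\in[0,B]:|e(x)|<\sigma\bar e/(4B)\}$ is nonempty, then the slope of $e$ is at least $\bar e/(2B)$, so this set is an interval of length at most $\sigma$. By Lemma A.1, the weight $\varphi(U_2)$ gives mass at least $3\tau$ to the event that $X_2$ avoids this set. It gives mass at most $\tau$ to $\{\varphi(U_2)<\tau\}$. By (3), the left side of (4) is therefore at least $2\tau c_*(\sigma\bar e/(4B))^2$. Rearranging proves the lemma. ∎

**Lemma A.3.** *Let $X_1,X_2\in[0,B]$ have worst-case weights $w_1,w_2$, and let $X_1$ satisfy (N1) or (N2). The following hold with constants depending only on $f,\rho,p,B$ and on $M$ or $(\sigma,\pi)$.*

1. *We have $w_1\le C_0$ and*
$$\|w_1-w_2\|_1\le C\Big(\|X_1-X_2\|_1+\sup_\psi\mathbb E|\psi(X_1)-\psi(X_2)|\Big).$$
*The supremum is over $\psi(x)=\varphi(ax+b)$ with $0<a\le A$ and $|ax+b|\le AB$ on $[0,B]$, for a constant $A$.*
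2. *If $f$ is $p$-admissible, then $\|w_1-w_2\|_1\le C_1\|X_1-X_2\|_p$.*
3. *In case (N2), one can take $C_0=1+O(\sqrt\rho)$ and $C_1=O(\sqrt\rho)$.*

*Proof.* **Statement 1.** In both cases $X_1$ is $(\sigma,\pi)$-spread. Choose $\pi'\in(\pi,1)$ that still satisfies (1). For any interval $I$ of length at most $\sigma/2$, Markov's inequality gives
$$\Pr(X_2\in I)\le\pi+4\|X_1-X_2\|_1/\sigma. \tag{5}$$
Take the constants $\tau,A,S,c_*$ for the pair $(\sigma/2,\pi')$. Then $w_1\le\varphi(S)$.

If $\|X_1-X_2\|_1>\sigma(\pi'-\pi)/4$, the claim follows from $\|w_1-w_2\|_1\le2$. Otherwise both variables are $(\sigma/2,\pi')$-spread. In the notation of Lemma A.2, $w_i=\psi_i(X_i)$ and
$$\|w_1-w_2\|_1\le\mathbb E|\varphi(U_1)-\varphi(U_1+e(X_1))|+\Delta.$$
We show that the first term is at most $C\bar e$. Lemma A.2 then gives $\|w_1-w_2\|_1\le C\Delta$, which suffices.

Under (N2) this is immediate, since $\varphi$ is Lipschitz on $[-S,S]$. Under (N1) we use the following fact. If $g:\mathbb R\to[0,H]$ is nondecreasing and $Y$ has density at most $M'$, then for $t\ge0$,
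$$\mathbb E[g(Y+t)-g(Y-t)]\le M'\int_{\mathbb R}[g(y+t)-g(y-t)]\,dy\le2tM'H. \tag{6}$$
Since $\rho=\mathbb EF(U_1)\le\max_{|u|\le a_1B}F(u)$ and $F$ is continuous with $F(0)=0$, we have $a_1\ge a_0$ for some $a_0(f,\rho,B)>0$. So $U_1$ has density at most $M/a_0$. Apply (6) with $t=\bar e$ to the function that equals $\varphi$ on $[-S,S]$ and is extended by its endpoint values.

**Statement 2.** We bound the supremum in statement 1. If $\varphi$ is locally Lipschitz, the functions $\psi$ are uniformly Lipschitz on $[0,B]$. This covers (N2) and $p=1$. In the remaining cases (N1) holds.

For $p=\infty$, extend $\psi$ outside $[0,B]$ by its endpoint values and apply (6) with $t=\|X_1-X_2\|_\infty$.

For $1<p<\infty$, let $\Psi$ be the uncentred Hardy–Littlewood maximal function of $\psi'1_{[0,B]}$. Then $|\psi(x)-\psi(x')|\le|x-x'|\Psi(x)$ on $[0,B]$. The maximal operator is bounded on $L^q(\mathbb R)$ for $q>1$, say with norm $c_q$. Hölder's inequality gives
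$$\mathbb E|\psi(X_1)-\psi(X_2)|\le c_qM^{1/q}\|\psi'\|_{L^q[0,B]}\|X_1-X_2\|_p.$$
Finally, $\|\psi'\|_{L^q[0,B]}\le A^{1/p}\|\varphi'\|_{L^q[-S,S]}$.

**Statement 3.** Keep $\pi',\tau,A,S,c_*$ fixed as $\rho$ decreases. Since $\varphi$ is Lipschitz near zero and $f$ is convex, $f(t)\ge c\min\{(t-1)^2,|t-1|\}$ for some $c>0$. Every feasible weight therefore has $\|w-1\|_1=O(\sqrt\rho)$. This improves the bound $2$ in the first case above to $O(\sqrt\rho)$.

Whenever $X_i$ is $(\sigma/2,\pi')$-spread, (3) with $u=0$ gives
$$\|w_i-1\|_1\ge c_*\mathbb E|a_iX_i+b_i|\ge c_*a_i(1-\pi')\sigma/4.$$
Hence $a_i=O(\sqrt\rho)$. It follows that $w_1\le\varphi(a_1B)=1+O(\sqrt\rho)$, and that $\Delta=O(\sqrt\rho)\|X_1-X_2\|_1$ in the second case. ∎

### A.3 Proof of Convergence

*Proof of Theorem 3.4.* Fix $\theta,\theta'$ and an optimal $W_p$ coupling $(Z_1,Z_2)$ of $\mathcal D(\theta)$ and $\mathcal D(\theta')$. The functions $H_i(\xi)=\mathcal R(\ell(Z_i;\xi))$ are $K$-Lipschitz and $\gamma$-strongly convex, being suprema of such functions. Their unique minimizers are $x=G(\theta)$ and $x'=G(\theta')$.

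**Existence.** Splitting a feasible weight at a level $t>1$ gives
$$\sup_\xi|H_1(\xi)-H_2(\xi)|\le tL\epsilon\|\theta-\theta'\|+B\rho\,t/f(t).$$
Since $t/f(t)\to0$ as $t\to\infty$, the left side tends to zero as $\theta'\to\theta$. Strong convexity gives $\gamma\|x-x'\|^2\le2\sup|H_1-H_2|$. So $G$ is continuous, and Brouwer's theorem provides a fixed point.

**Contraction.** Let $\theta$ be nondegenerate. Put $X_i=\ell(Z_i;x)$, let $w_i$ be a worst-case weight for $X_i$, and put $g_i=\mathbb E[w_i\nabla_\theta\ell(Z_i;x)]$. Then
$$H_2(x')\ge\mathbb E[w_2\ell(Z_2;x')]\ge H_2(x)+\langle g_2,x'-x\rangle+\tfrac\gamma2\|x-x'\|^2.$$
Also $H_2(x)\ge H_2(x')+\frac\gamma2\|x-x'\|^2$. Adding these gives
$$\gamma\|x-x'\|^2\le\langle g_2,x-x'\rangle.$$

Next let $x_t=x+t(x'-x)$ for $0<t\le1$, and let $w^t$ be a worst-case weight for $\ell(Z_1;x_t)$. Then
$$0\le\frac{H_1(x_t)-H_1(x)}t\le\mathbb E\Big[w^t\,\frac{\ell(Z_1;x_t)-\ell(Z_1;x)}t\Big].$$
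The quotients inside the expectation are bounded by $K\|x-x'\|$ and converge pointwise as $t\downarrow0$. By Lemma A.3, $w^t\to w_1$ in $L^1$. Hence $\langle g_1,x'-x\rangle\ge0$.

Combining the two conclusions,
$$\gamma\|x-x'\|\le\|g_1-g_2\|\le C_0\beta\,\mathbb E\|Z_1-Z_2\|+K\|w_1-w_2\|_1. \tag{7}$$
Since $\|X_1-X_2\|_p\le L\epsilon\|\theta-\theta'\|$, Lemma A.3 gives statements 1 and 3.

For statement 2, apply statement 1 with $\theta=\theta_{PS}$. This excludes a second fixed point and yields $\|\theta_t-\theta_{PS}\|\le(\omega\epsilon\beta/\gamma)^t\|\theta_0-\theta_{PS}\|$. The iteration count follows from $s\le e^{-(1-s)}$. ∎

### A.4 Proof of Universality

We now allow $u_\infty<\infty$. The construction keeps the overall distribution of training losses fixed and changes only which individuals receive which losses.

Call a bounded, boundedly supported probability density $m$ on $(-\infty,u_\infty)$ *calibrated* if $\int\varphi m=1$ and $\int Fm=\rho$. By (2), $\varphi(X)$ is then the worst-case weight of any $X$ with density $m$.

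**Lemma A.4.** *Let $m_1\ge0$ be a bounded, boundedly supported function on $(-\infty,u_\infty)$ with $\int(\varphi+F)m_1<\infty$. For all small $c>0$ there is a continuous, compactly supported $m_2\ge0$ such that $cm_1+m_2$ is calibrated.*

*Proof.* As $t_0\downarrow0$ and $t_1\uparrow\infty$, the height at $1$ of the chord of $f$ over $[t_0,t_1]$ tends to $f(0)+u_\infty>\rho$. So for some $t_0<1<t_1$, the point $(1,\rho)$ is interior to the triangle with vertices $(t,f(t))$, $t\in\{t_0,1,t_1\}$. Equivalently, $(1,1,\rho)$ has positive coordinates in the basis formed by the three vectors $(1,t,f(t))$.

Replace each basis vector by $\int(1,\varphi,F)n$, where $n$ is a continuous probability density supported close to $f'(t)$. The coordinates remain positive. They also remain positive after subtracting $c\int(1,\varphi,F)m_1$ from $(1,1,\rho)$, for small $c$. Let $m_2$ be the corresponding combination of the three densities. ∎

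Fix a calibrated $m$ supported in $[1-b_0,b_0-1]$. Let $\Theta$ be the unit ball and $\mathcal Z=[-b_0,b_0]\times\Theta$, and define
$$\ell((u,v);\xi)=u+\langle v,\xi\rangle+\tfrac12\|\xi\|^2+b_0+1. \tag{8}$$
This loss is regular with $\gamma=\beta=1$, $K=2$, $L=\sqrt2$ and $B=2b_0+3$.

**Lemma A.5.** *Let $m$ be continuous and positive on a compact interval $I\subset(-\infty,u_\infty)$. Let $h$ be smooth and supported in $I$, with $\Gamma=\int\varphi h'\ne0$. Let $N_p(h)$ be the $L^p$ norm of $h(X)/m(X)$ for $X\sim m$. For $\nu\in(0,1]$, put*
$$r=\min\Big\{1,\frac{\nu|\Gamma|\min_Im}{2d\|h'\|_\infty}\Big\},\qquad \kappa=\frac{2dN_p(h)}{\nu|\Gamma|}+\nu\Big(\int_Im\Big)^{1/p}.$$
*There are distributions $P_y$ on $\mathcal Z$, for $\|y\|\le r$, with $W_p(P_y,P_{y'})\le\kappa\|y-y'\|$. The robust risk of (8) under $P_y$ is minimized at $y$, and the loss at $y$ has a translate of $m$ as its density.*

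*Proof.* Put $s=(d/(\nu\Gamma))\,y$, so that $|s_ih'|\le m/2$ on $I$. Define a pair $(X,V)$ as follows.

- Outside $I$, the variable $X$ has density $m$ and $V=0$.
- On $I$, the class $V=\pm\nu\mathbf e_i$ has density $(m\mp s_ih')/(2d)$, for $i=1,\dots,d$, where $\mathbf e_i$ is the $i$-th basis vector.

Then $X$ has density $m$ and $\mathbb E[\varphi(X)V]=-y$. Let $P_y$ be the law of $Z=(X-\langle V,y\rangle,V)$.

The loss $\ell(Z;y)$ is $X$ plus a constant, so its worst-case weight is $\varphi(X)$. The convex function $\xi\mapsto\mathbb E[\varphi(X)\ell(Z;\xi)]$ has gradient $\xi-y$. It lies below the robust risk and equals it at $y$. Hence $y$ minimizes the robust risk.

For the Wasserstein bound, let $s(t)$, $t\in[0,1]$, run linearly from the vector $s$ of $y$ to the vector $s'$ of $y'$. The class probabilities do not depend on $t$, since $\int h'=0$. Couple the resulting pairs $(X_t,V)$ by keeping $V$ fixed and keeping the quantile of $X_t$ within its class fixed. On $\{V=0\}$ nothing moves.

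The class $\pm\nu\mathbf e_i$ has cumulative mass $\frac1{2d}\big(\int_{\min I}^xm\mp s_i(t)h(x)\big)$. Implicit differentiation gives
$$|\partial_tX_t|=\frac{|s_i-s_i'|\,|h(X_t)|}{m(X_t)\mp s_i(t)h'(X_t)}\le2\|s-s'\|\frac{|h(X_t)|}{m(X_t)}.$$
Each $X_t$ has density $m$, so Minkowski's inequality yields $\|X_1-X_0\|_p\le2\|s-s'\|N_p(h)$. The term $\langle V,y-y'\rangle$ contributes at most $\nu(\int_Im)^{1/p}\|y-y'\|$. ∎

For the deployment bound we use the following fixed-dimension form of a published result.

**Lemma A.6** (Hirsch et al., 1989). *For each $d\ge3$ there are $\Lambda_d,c_d>0$ with the following property for all small $\delta$. Suppose a deterministic algorithm uses function evaluations to find $x$ with $\|T_0(x)-x\|\le\delta$ for every $\Lambda_d$-Lipschitz map $T_0:[0,1]^d\to[0,1]^d$. Then it needs at least $c_d\delta^{-(d-2)}$ evaluations in the worst case.*

*Proof of Theorem 3.6.* We first find one calibrated $m$ for which $|\Gamma|/N_p(h)$ is unbounded over the functions $h$ allowed in Lemma A.5.

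Suppose $u_\infty=\infty$. Then $p<\infty$, and on some bounded open interval $J$ the distributional derivative of $\varphi$ is not in $L^q(J)$. Since $L^q(J)$ is the dual of $L^p(J)$, the ratio $|\int\varphi h'|/\|h\|_{L^p(J)}$ is unbounded over $h\in C_c^\infty(J)$. Apply Lemma A.4 with $m_1=1_J$. Then $m\ge c$ on $J$, so $N_p(h)\le c^{-1/q}\|h\|_{L^p(J)}$, as required.

Suppose $u_\infty<\infty$. Put $J=(0,u_\infty)$ and $m_1=1_J/\varphi$. Lemma A.4 applies because $\varphi\ge1$ and $F\le u_\infty\varphi$ on $J$. Since $\varphi(u)\to\infty$ as $u\uparrow u_\infty$,
$$\int_Jm\,d\varphi\ge c\int_Jd\log\varphi=\infty.$$
As $m$ is continuous and positive on $J$, there are $h\in C_c^\infty(J)$ with $0\le h\le m$ and $|\Gamma|=\int h\,d\varphi$ arbitrarily large. These have $N_p(h)\le1$.

Now fix this $m$, the loss (8) and $M=\sup m$. Given $\epsilon$ and $\Lambda$, choose $\nu=\min\{1,\epsilon/(2\Lambda)\}$, and then choose $h$ so that $\kappa\le\epsilon/\Lambda$. For a $\Lambda$-Lipschitz map $T:\Theta\to r\Theta$, set $\mathcal D(\theta)=P_{T(\theta)}$. By Lemma A.5, this map is $(\epsilon,p)$-sensitive, $G=T$, and every model satisfies (N1). This proves universality.

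For statement 1, let $T(\theta)$ be the projection of $-2\theta$ onto $r\Theta$. Its only fixed point is $0$. Every other orbit reaches the cycle $\pm r\theta_0/\|\theta_0\|$ in finitely many steps.

For statement 2, take $\Lambda=\Lambda_d$ and $s=r/\sqrt d$, and let $\Pi$ be the projection onto $[0,1]^d$. Given $T_0$ as in Lemma A.6, put $T(\theta)=sT_0(\Pi(\theta/s))$. One evaluation of $T_0$ determines $\mathcal D(\theta)=P_{T(\theta)}$. If $\|T(\theta)-\theta\|\le\delta$, then $x=\Pi(\theta/s)$ satisfies $\|T_0(x)-x\|\le\delta/s$, because $\Pi$ is nonexpansive and fixes $T_0(x)$. At least $c_d(s/\delta)^{d-2}$ deployments are therefore needed. ∎

### A.5 Proof for the Cressie–Read Family

*Proof of Theorem 3.7.* Put $\alpha=1/(k-1)$ and $\mu=p(1+\alpha)/(p+1)$. Then $\alpha<1$ and $\alpha\le1/p$. We have $\mu\le1$, with equality exactly when $p=k-1$.

**Upper bound.** Each $\psi$ in Lemma A.3 is a bounded multiple of $(x-x_0)_+^\alpha$ for some $x_0$. For $y\ne0$,
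$$|(y+t)_+^\alpha-y_+^\alpha|\le\min\{|t|^\alpha,\ |t|\,|y|^{\alpha-1}\}.$$
Let $\delta=\|X_1-X_2\|_p$ and $Y=X_1-x_0$. Use the first bound on $\{|Y|\le s\}$ and the second elsewhere. Hölder's inequality gives
$$\mathbb E|\psi(X_1)-\psi(X_2)|\le C\delta^\alpha(2Ms)^{1-\alpha/p}+C\delta\,\big\||Y|^{\alpha-1}1_{\{|Y|>s\}}\big\|_q.$$
By the density bound, the last norm is at most $Cs^{\alpha-1/p}$ if $\alpha<1/p$. It is at most $(1+2M\log_+(1/s))^{1/q}$ if $\alpha=1/p$.

Take $s=\delta^{p/(p+1)}$. Lemma A.3 then gives $\|w_1-w_2\|_1\le C\Phi(\delta)$, where
$$\Phi(\delta)=\begin{cases}\delta+\delta^\mu,&p<k-1,\\ \delta\,(1+\log_+(1/\delta))^{1/q},&p=k-1.\end{cases}$$
This function is continuous and increasing, with $\Phi(0)=0$. In particular $w^t\to w_1$ in Section A.3, so (7) remains valid.

Apply (7) with $\theta=\theta_{PS}$ and $\theta'=\theta_t$. The finite number $\bar r=\limsup_t\|\theta_t-\theta_{PS}\|$ then satisfies $\bar r\le C\Phi(\epsilon\bar r)$. Suppose $\bar r>0$ and $\epsilon$ is small.

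- If $p<k-1$, this gives $\bar r\le C'\epsilon^{\mu/(1-\mu)}$, and $\mu/(1-\mu)=pk/(k-1-p)$.
- If $p=k-1$, it gives $\bar r\le\epsilon^{-1}\exp(1-(C\epsilon)^{-q})\le\exp(-\epsilon^{-q}/C')$.

**Lower bound.** Put $u_0=-1/(k-1)$, so that $\varphi$ is a multiple of $(u-u_0)_+^\alpha$. Take $m$ from Lemma A.4 with $m_1=1_{(u_0-1,u_0+1)}$. We use Lemma A.5 with $d=\nu=1$, and let $T(\theta)$ be the projection of $-2\theta$ onto $[-r,r]$. This instance has sensitivity at most $2\kappa$, and every nonzero orbit has $|\theta_t|=r$ eventually.

If $p<k-1$, take $h(u)=h_0((u-u_0)/s)$ and $I=[u_0-s,u_0+s]$. Here $h_0\in C_c^\infty(-1,1)$ is nonnegative with $h_0(0)>0$. As $s\to0$,
$$|\Gamma|\asymp s^\alpha,\qquad N_p(h)\asymp s^{1/p},\qquad\|h'\|_\infty\asymp1/s.$$
Hence $\kappa\asymp s^{1/p-\alpha}$ and $r\asymp s^{1+\alpha}$. Taking $s$ to be a small multiple of $\epsilon^{1/(1/p-\alpha)}$ gives $2\kappa\le\epsilon$ and $r\ge c\epsilon^{pk/(k-1-p)}$.

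If $p=k-1$, take a nonzero, nonnegative $h_0\in C_c^\infty(1,2)$, and set
$$h(u)=\sum_{j=n}^{2n-1}2^{j/p}h_0(2^j(u-u_0)),\qquad I=[u_0,u_0+2^{1-n}].$$
The summands have disjoint supports. Each contributes the same amount to $\int h\,d\varphi$, and the same amount to $\int h^p$. So $|\Gamma|\asymp n$, $N_p(h)\asymp n^{1/p}$ and $\|h'\|_\infty\le C\,16^n$. Hence $\kappa\le Cn^{-1/q}$ and $r\ge c\,16^{-n}$. Taking $n=\lceil(2C/\epsilon)^q\rceil$ completes the proof. ∎

### A.6 Proofs for Degenerate Losses and Nonsmooth Divergences

**Lemma A.7.** *Let $X$ take values in $[1-b_0,b_0-1]$, and let $V$ be independent of $X$ and uniform on $\{\pm\nu\mathbf e_i\}$. Suppose that for each $d$ and each $\nu\in(0,1]$ there is $r\in(0,1]$ with*
$$\mathcal R(X+\langle V,y\rangle)\ge\mathcal R(X)+r\|y\|\qquad\text{for all }y\in\mathbb R^d.$$
*Then RDRO is $\infty$-universal with every training loss distributed as a translate of $X$.*

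*Proof.* Use the loss (8), and for $\|y\|\le r$ let $P_y$ be the law of $(X-\langle V,y\rangle,V)$. The robust risk at $\xi$ exceeds that at $y$ by at least
$$r\|\xi-y\|+\langle y,\xi-y\rangle+\tfrac12\|\xi-y\|^2.$$
So $y$ is the minimizer. Since $W_\infty(P_y,P_{y'})\le\nu\|y-y'\|$, it suffices to take $\nu\le\epsilon/\Lambda$ and $\mathcal D(\theta)=P_{T(\theta)}$. ∎

*Proof of Proposition 3.8.* For case 1, let $X=2$ with probability $\pi$, and let $X$ be uniform on $[0,1]$ otherwise. Take $\sigma=\pi/2$. For $y\ne0$, consider
$$w=\pi^{-1}1_{\{X=2\}}\Big(1+c\frac{\langle V,y\rangle}{\nu\|y\|}\Big).$$
At $c=0$ its divergence is the left side of (1), which is less than $\rho$. So $\mathcal R(X)=2$, and $w$ is feasible for a small $c>0$ independent of $y$. It gives $\mathcal R(X+\langle V,y\rangle)\ge2+c\nu\|y\|/d$, and Lemma A.7 applies.

For case 2, choose open intervals $J_n$ in a fixed bounded set on which the average slope of $\varphi$ tends to infinity. Apply Lemma A.4 with $m_1=1_{J_n}/|J_n|$. The vectors $\int(1,\varphi,F)m_1$ are bounded. Its proof therefore allows one value $c\le\pi/2$ for all $n$, with the functions $m_2$ uniformly bounded and supported in a fixed compact set.

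The resulting densities $m$ give mass at most $\pi$ to all intervals of some fixed length $\sigma$. They also satisfy $\int_{J_n}m\,d\varphi\to\infty$. Smooth functions $0\le h\le m$ supported in $J_n$ thus make $|\Gamma|/N_p(h)$ unbounded, and we conclude as in Theorem 3.6. ∎

*Proof of Proposition 3.9.* **CVaR.** Let $X_1$ satisfy (N1), and choose $t$ with $\Pr(X_1>t)=\zeta$. Its worst-case weight is $w_1=\zeta^{-1}1_{\{X_1>t\}}$. Let $w_2$ be a worst-case weight for $X_2$, and put $\eta=\|w_1-w_2\|_1$.

Since $|w_1-w_2|\le1/\zeta$, at most half of the mass of $|w_1-w_2|$ lies on $\{|X_1-t|\le\zeta\eta/(4M)\}$. Also $w_1-w_2$ has mean zero and the sign of $X_1-t$. Therefore
$$\frac{\zeta\eta^2}{8M}\le\mathbb E[(w_1-w_2)X_1]\le\mathbb E[(w_1-w_2)(X_1-X_2)]\le\zeta^{-1/p}\eta^{1/q}\|X_1-X_2\|_p.$$
The middle inequality uses optimality of $w_2$. Thus $\eta\le C\|X_1-X_2\|_p^{p/(p+1)}$, with exponent $1$ when $p=\infty$.

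This estimate replaces Lemma A.3 in Sections A.3 and A.5, with $C_0=1/\zeta$ and $\mu=p/(p+1)$. Continuity of $G$ follows from $|\mathcal R(X_1)-\mathcal R(X_2)|\le\|X_1-X_2\|_1/\zeta$. This proves the upper bounds.

For the lower bounds, Lemma A.5 uses calibration only to know that $\varphi(X)$ is a worst-case weight for $X\sim m$. This holds for $\varphi=\zeta^{-1}1_{(0,\infty)}$ and $m$ uniform on $[\zeta-1,\zeta]$. The first choice of $h$ in Section A.5 then works with $u_0=0$ and $\alpha=0$. It gives $|\Gamma|/N_p(h)\asymp s^{-1/p}$, which is unbounded for $p<\infty$, and a cycle of radius at least $c\epsilon^p$.

**Total variation.** Let $X$ be uniform on $[0,1]$. Moving mass $t\le\rho$ raises its mean by at most $t-t^2/2$, so $\mathcal R(X)\le\rho+(1-\rho^2)/2$.

Let $v$ be a value of $V$ that maximizes $\langle v,y\rangle$, and let $E=\{X>1-\eta,\ V=v\}$. The weight $1_{\{X>\rho\}}+\rho1_E/\Pr(E)$ is feasible. Letting $\eta\downarrow0$ gives
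$$\mathcal R(X+\langle V,y\rangle)\ge\rho+\frac{1-\rho^2}2+\rho\nu\max_i|y_i|\ge\mathcal R(X)+\frac{\rho\nu}{\sqrt d}\|y\|.$$
Lemma A.7 gives $\infty$-universality under (N1) with $M=1$, and hence $p$-universality for every $p$.

In both cases, the cycle and the deployment bound follow from the families $P_y$ exactly as in the proof of Theorem 3.6. ∎
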